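\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\hat{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Descent Guarantee for\\ Historical Normalized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized gradient descent (NGD) ignores the size of the gradient, which makes it attractive for the flat landscapes of variational quantum algorithms. Suzuki, Yano, Raymond, and Yamamoto introduced a \textit{historical NGD} that combines two consecutive gradients. They showed that, on strictly-locally-quasi-convex functions, its guaranteed progress is at least that of two ordinary steps. Here we give a shorter, self-contained proof with the same constants. The step does not overshoot the minimizer along any gradient that it uses, so the squared distance to the minimizer falls by at least the squared length of the step. This squared length is exactly the bound in question. The argument also covers any number of gradients. Finally, we show by example that the constants are optimal, and that the strict sign in the original statement must be relaxed when the two gradients are orthogonal.
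\end{abstract}

\section{Introduction}

A variational quantum algorithm relies on a classical optimizer to tune a quantum circuit \cite{cerezo}, and the gradients available to this optimizer can be extremely small \cite{mcclean}. One response is normalized gradient descent (NGD), which moves a fixed distance against the gradient. Hazan, Levy, and Shalev-Shwartz \cite{hazan} analyzed NGD for strictly-locally-quasi-convex (SLQC) functions with parameters $\epsilon$ and $\kappa$. Until an $\epsilon$-optimal point is reached, each step lowers the squared distance to the minimizer by at least $(\epsilon/\kappa)^2$. Suzuki, Yano, Raymond, and Yamamoto \cite{suzuki} then proposed the \textit{historical NGD}. Their main theoretical result \cite[Corollary III.1]{suzuki} is that a suitable combination of two consecutive gradients gains $c(\epsilon/\kappa)^2$, with an explicit $c\ge2$.

The proof in \cite{suzuki} is the only one of this result that we know. It transfers the SLQC inequality from the second iterate back to the first, bounds the change of squared distance by a quadratic in the two learning rates, and evaluates this quadratic at rational functions of the inner product of the gradients.

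Note that reusing past gradients has a long history in convex optimization. Camerini, Fratta, and Maffioli \cite{cfm} combined a subgradient with the previous direction, and Br\"annlund \cite{brannlund} related optimal combinations to a minimum-norm quadratic program. Haugazeau's method (see \cite{bc}) and the methods of Pang \cite{pang1} project onto an intersection of half-spaces. Behind such methods lies the classical fact that a projection onto a convex set gains at least its own squared length (see, e.g., \cite[Lemma 2.2]{pang2}). We borrow the obtuse-angle idea behind this fact, and a test point from \cite{hazan}, but we do not assume any result of these works.

This paper has two objectives. The first is a simpler proof of the guarantee. We observe that the learning rates of \cite{suzuki} encode an orthogonal decomposition of the step, from which both the obtuse angle and the value of $c$ can be read off. The proof needs no transfer lemma, no quadratic in the learning rates, and no projection formula. The second objective is to show that the inequality so obtained cannot be improved.

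Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:hist} gives the proof, which consists of Lemma~\ref{lem:main} and Corollary~\ref{cor:two}, and then extends it to more gradients. Section~\ref{sec:ex} contains two examples, on which the proof does not depend, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $f:\mathbb{R}^d\to\mathbb{R}$ is differentiable, $\x^*$ is a local or global minimizer, $\epsilon,\kappa>0$, and $r=\epsilon/\kappa$.

\subsection{Normalized Gradient Descent}

Starting from $\x_t$, NGD generates the points
\begin{equation}\label{eq:ngd}
\x_{j+1}=\x_j-r\g_j,\qquad
\g_j=\frac{\nabla f(\x_j)}{\|\nabla f(\x_j)\|},\qquad j\ge t.
\end{equation}

\subsection{The Historical Update}

The historical NGD collects $m$ gradients by \eqref{eq:ngd} and then jumps to
\begin{equation}\label{eq:hist}
\p=\x_t-\sum_{j=t}^{t+m-1}\lambda_j\g_j,\qquad \lambda_j\ge0.
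\end{equation}
In \cite{suzuki} the learning rates are written $\eta_i=-\lambda_{t+i-1}$ and the point $\p$ is called $\x_{t+m}$. We reserve the latter symbol for the ordinary iterate.

\section{Historical NGD}\label{sec:hist}

We first give a condition under which a step gains its own squared length. We then check it for two gradients, and afterwards for $m$ gradients.

\subsection{Steps for a Strictly-Locally-Quasi-Convex Function}

\begin{definition}[\cite{hazan}]\label{def:slqc}
The function $f$ is $(\epsilon,\kappa,\x^*)$-SLQC at $\x$ if $f(\x)-f(\x^*)\le\epsilon$, or if $\nabla f(\x)\ne0$ and
\begin{equation}\label{eq:slqc}
\ip{\nabla f(\x)}{\y-\x}\le0\quad\text{whenever }\|\y-\x^*\|\le r.
\end{equation}
\end{definition}

In this section we assume that the second alternative holds at $\x_t,\dots,\x_{t+m-1}$. For an SLQC function this is automatic unless one of these points is already $\epsilon$-optimal. The same assumption is implicit in \cite[Lemma III.1]{suzuki}, and Section~\ref{sec:exA} shows that it cannot be dropped.

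\begin{lemma}\label{lem:main}
Suppose that the update \eqref{eq:hist} satisfies
\begin{equation}\label{eq:contact}
\ip{\g_j}{\x_j-\p}=r\quad\text{for every $j$ with }\lambda_j>0.
\end{equation}
Then
\[
\|\p-\x^*\|^2\le\|\x_t-\x^*\|^2-\|\x_t-\p\|^2 .
\]
\end{lemma}

\begin{proof}
The choice $\y=\x^*+r\g_j$ in \eqref{eq:slqc} gives $\ip{\g_j}{\x_j-\x^*}\ge r$. Subtracting \eqref{eq:contact}, we get $\ip{\g_j}{\p-\x^*}\ge0$ whenever $\lambda_j>0$. Hence $\ip{\x_t-\p}{\p-\x^*}\ge0$, and the claim follows by squaring $\x_t-\x^*=(\x_t-\p)+(\p-\x^*)$.
\end{proof}

\subsection{One step historical NGD}

The following is the guarantee of \cite{suzuki}, with the constants obtained in its proof.

\begin{corollary}\label{cor:two}
Let $\delta=\ip{\g_t}{\g_{t+1}}\in(-1,1]$ and $\p=\x_t+\eta_1\g_t+\eta_2\g_{t+1}$, with $\eta_1$, $\eta_2$, and $c(\delta)$ defined as follows.
\begin{itemize}
\item If $\delta\le(\sqrt5-1)/2$, that is, if $\delta+\delta^2\le1$, then
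\begin{gather*}
\eta_1=-r\,\frac{1-\delta-\delta^2}{1-\delta^2},\qquad
\eta_2=-\frac{r}{1-\delta^2},\\
c(\delta)=1+\frac1{1-\delta^2}=\frac{2-\delta^2}{1-\delta^2}.
\end{gather*}
\item If $\delta>(\sqrt5-1)/2$, then
\[
\eta_1=0,\qquad \eta_2=-r(1+\delta),\qquad c(\delta)=(1+\delta)^2 .
\]
\end{itemize}
Then
\begin{equation}\label{eq:main}
\|\p-\x^*\|^2\le\|\x_t-\x^*\|^2-c(\delta)\,r^2 ,
\end{equation}
where $c(0)=2$ and $c(\delta)>2$ for $\delta\ne0$.
\end{corollary}

\begin{proof}
Write $a=\g_t$ and $b=\g_{t+1}$. Since $\eta_1,\eta_2\le0$, by Lemma~\ref{lem:main} it suffices to check \eqref{eq:contact} and to measure the step.
\begin{itemize}
\item In the first case the update reads
\[
\x_t-\p=r(a+w),\quad \x_{t+1}-\p=rw,\quad w=\frac{b-\delta a}{1-\delta^2}.
\]
We have $\ip{a}{w}=0$ and $\ip{b}{w}=1$, which is \eqref{eq:contact}. The same two equations give $\|w\|^2=1/(1-\delta^2)$, and so $\|a+w\|^2=c(\delta)$ by Pythagoras' theorem.
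\item In the second case the step $\x_t-\p=r(1+\delta)b$ has squared length $c(\delta)r^2$. It uses only $b$, and $\ip{b}{\x_{t+1}-\p}=r(1+\delta)-r\delta=r$.
\end{itemize}
The last assertion is clear in the first case, and follows from $1+\delta>3/2$ in the second.
\end{proof}

Note that the statement in \cite{suzuki} has a strict sign and an unspecified $c\ge2$, while its proof establishes \eqref{eq:main}. For $\delta\neq0$, \eqref{eq:main} gives the strict form with every $c\in[2,c(\delta))$. For $\delta=0$, the proof of Lemma~\ref{lem:main} gives the strict form with $c=2$, unless $\ip{\g_j}{\x_j-\x^*}=r$ for both $j=t$ and $j=t+1$. In that remaining case \eqref{eq:main} is an equality and the strict form is false. Section~\ref{sec:exB} shows that this case does occur.

It is worth recording what has been saved. The original proof expands the distance around $\x_t$, and so needs \cite[Lemma III.2]{suzuki} to bring the second gradient inequality to that point. In the first case its final substitution, which is left to the reader, amounts to the identity
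\[
\frac{N^2+2\delta N+1}{(1-\delta^2)^2}-\frac{2(N+1+\delta)}{1-\delta^2}
=-\frac{2-\delta^2}{1-\delta^2},
\]
where $N=1-\delta-\delta^2$. Expanding around $\p$ removes both steps, because only the sign of the cross term matters.

Alternatively, one could identify $\p$ with the projection of $\x_t$ onto the intersection of the half-spaces $\{\mathbf z:\ip{\g_j}{\x_j-\mathbf z}\ge r\}$, $j=t,t+1$, and quote the projection inequality. That route rests on the formula for projecting onto two half-spaces, with its several regions and its separate treatment of parallel normals \cite{bc,ouyang}, or on a check of all the optimality conditions. The proof above uses only the signs of the learning rates and the equations \eqref{eq:contact}. It never has to show that $\p$ is a nearest point, or even that $\p$ lies in both half-spaces.

\subsection{Multi-step historical NGD}

For general $m$, the learning rates in \cite[Section III-C]{suzuki} are defined by a quadratic program. Since $\x_t-\x_j=r\sum_{i=t}^{j-1}\g_i$, this program is, in our notation, the minimization over $\lambda\ge0$ of
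\[
h(\lambda)=\Big\|\sum_j\lambda_j\g_j\Big\|^2
-2\sum_j\lambda_j\big(r+\ip{\g_j}{\x_t-\x_j}\big).
\]
We consider it without the extra cap on the learning rates that \cite{suzuki} uses in simulations. Lemma~\ref{lem:main} applies without any need to solve the program.

\begin{corollary}\label{cor:m}
If $\lambda$ minimizes $h$ over $\lambda\ge0$, then
\[
\|\p-\x^*\|^2\le\|\x_t-\x^*\|^2-mr^2-\|\x_{t+m}-\p\|^2 .
\]
\end{corollary}

\begin{proof}
We have $\partial h/\partial\lambda_j=2(\ip{\g_j}{\x_j-\p}-r)$. At a minimizer this derivative is nonnegative, and it vanishes if $\lambda_j>0$. The latter fact is \eqref{eq:contact}. The former, together with \eqref{eq:ngd}, gives
\[
\|\x_j-\p\|^2-\|\x_{j+1}-\p\|^2=2r\ip{\g_j}{\x_j-\p}-r^2\ge r^2 .
\]
Summing over $j$ yields $\|\x_t-\p\|^2\ge mr^2+\|\x_{t+m}-\p\|^2$, and Lemma~\ref{lem:main} finishes the proof.
\end{proof}

Thus the guarantee $mr^2$ of ordinary NGD is improved by at least the squared distance between the outputs of the two methods.

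\section{Examples}\label{sec:ex}

We now test the hypothesis and the conclusion of Corollary~\ref{cor:two}. In both examples $\epsilon=\kappa=r=1$, the unique global minimizer is $\x^*=0$, and $f$ is SLQC at every point.

\subsection{An iterate that is already $\epsilon$-optimal}\label{sec:exA}

Take $f(x)=x^2$ on $\mathbb{R}$ and $x_t=5/4$. Then $x_{t+1}=1/4$ is $\epsilon$-optimal, $\delta=1$, and the historical update lands at $-3/4$. The squared distance falls by only $1$. The assumption made after Definition~\ref{def:slqc} is therefore needed.

\subsection{A function that attains the bound}\label{sec:exB}

Fix any $\delta\in(-1,1]$. We construct a function on $\mathbb{R}^3$ for which \eqref{eq:main} is an equality. As is usual in worst-case analysis \cite{taylor}, we choose the iterates and gradients first and then interpolate them.

Take unit vectors $u_0,u_1$ orthogonal to $e_3$ with $\ip{u_0}{u_1}=\delta$. With $\eta_1,\eta_2$ as in Corollary~\ref{cor:two}, put
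\[
s=-\eta_1u_0-\eta_2u_1,\qquad \q_0=4e_3+s,\qquad \q_1=\q_0-u_0 .
\]
The computations in the proof of that corollary give $\|s\|^2=c(\delta)$ and $\ip{u_1}{\q_1}=1$. Also, $\ip{u_0}{\q_0}$ equals $1$ in the first case and $\delta+\delta^2>1$ in the second. Finally, $\|\q_i\|\ge4$, and the open balls of radius $1/2$ around $\q_0$ and $\q_1$ are disjoint.

Let $f(\x)=\|\x\|^2$ outside these balls. In the ball around $\q_i$, write $\x=\q_i+\rho n$ with $\|n\|=1$ and $0\le\rho<1/2$, and set
\begin{gather*}
f(\x)=(1-\chi)\big(\|\q_i\|^2+\ip{u_i}{\x-\q_i}\big)+\chi\|\x\|^2,\\
\chi=\chi(\rho)=4\rho(1-\rho).
\end{gather*}
Since $\chi(1/2)=1$ and $\chi'(1/2)=0$, the pieces join differentiably. Near $\q_i$, $f$ differs from the affine function in parentheses by $O(\rho^2)$, so $\nabla f(\q_i)=u_i$. As $f>1$ on both balls, $0$ is the unique global minimizer.

To check the SLQC property at $\x$, put $S(g)=\ip{g}{\x}-\|g\|$. Condition \eqref{eq:slqc} says that $S(\nabla f(\x))\ge0$. Outside the balls, either $f(\x)\le1$ or $S(2\x)>0$. At $\x=\q_i$ we have $S(u_i)\ge0$. At any other point of the ball around $\q_i$,
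\[
\nabla f(\x)=(1-\chi)u_i+2\chi\x+\rho\chi'\,kn,
\]
where $k=2\ip{\x}{n}-\rho-\ip{u_i}{n}$. Using $\ip{u_i}{\q_i}\ge1$, $\|\x\|\ge3$, and $|\ip{\x}{n}-k/2|\le1$, we find
\[
S(u_i)\ge-\rho,\quad S(\x)\ge6,\quad S(kn)\ge\tfrac12k^2-2|k|\ge-2 .
\]
Now $S$ is superadditive and positively homogeneous, while $2\rho\le\chi\le1$ and $0\le\chi'\le4$. Therefore
\[
S(\nabla f(\x))\ge-\rho+24\rho-8\rho>0 ,
\]
which also shows that $\nabla f(\x)\ne0$. Hence $f$ is SLQC everywhere.

Starting from $\x_t=\q_0$, we obtain $\x_{t+1}=\q_1$ and $\p=4e_3$. Neither $\q_0$ nor $\q_1$ is $\epsilon$-optimal, and
\[
\|\x_t-\x^*\|^2-\|\p-\x^*\|^2=\|s\|^2=c(\delta).
\]
So $c(\delta)$ cannot be increased for any $\delta$. At $\delta=0$ the decrease is exactly $2$, which rules out a strict inequality with $c\ge2$.

\section{Conclusion}\label{sec:con}

We have derived the descent guarantee of the historical NGD directly from the definition of an SLQC function. The step makes a right or obtuse angle at its endpoint, so the guaranteed gain is its squared length. This accounts for both constants of \cite{suzuki}, which turn out to be optimal, and the same lemma gives a guarantee for any number of past gradients.

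\end{document}
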